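\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\nil}{\mathrm{nil}}
\newcommand{\Sub}{\mathrm{Sub}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{proposition}{Proposition}

\title{\bf Analysis of Path Reversal under Simultaneous Requests\\
(The Cost of a Burst in the Naimi--Trehel Algorithm)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual exclusion algorithm of Naimi and Trehel routes requests by
{\em path reversal}. When requests come one at a time, each uses a logarithmic
number of messages, on average and in the amortized sense. We ask what happens
when $m$ of the $n$ sites make their requests at the same instant. Assume that
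message delays lie between $1$ and $q$ and that local processing is
instantaneous. We prove that the largest possible number of messages, over all
initial trees, is
$$n+m\lg\min\{m,\;qn/m\}+O(m),$$
with an absolute constant in the error term. In particular, a burst in a
synchronous network always uses fewer than $15n$ request messages, whereas
unrestricted delays can force $n\lg n-O(n)$. The expected cost of a burst is
also linear for independent, identically distributed delays with a finite
logarithmic moment. For any execution with $m$ requests, simultaneous or not,
which lasts $D$ time units with delays at least $1$, the number of messages is
at most $n+m\lg D+O(m)$. The upper bounds rest on a family of forests which is
present in every concurrent execution.
\end{abstract}

\section{Introduction}
In a token-based algorithm for {\em mutual exclusion}, a site may use a shared
resource only while it holds a unique token. The sites which want the token
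must therefore arrange themselves in a queue by exchanging messages. Raymond's
algorithm \cite{ra} and the arrow protocol \cite{dh} send these messages along
a fixed spanning tree. The algorithm $\cal A$ of Naimi and Trehel \cite{nta}
works in a complete network and reshapes its tree as the requests pass. The
same mechanism is used in the Ivy shared memory system \cite{lh}.

Each of the $n$ sites keeps a pointer $\Last$. Initially the pointers form a
tree directed towards a root $r$, and $\Last(r)=\nil$. They are modified by two
kinds of atomic events.
\begin{description}
\item[Issue.] A site $t$ with $\Last(t)\ne\nil$, whose previous request (if
any) has stopped, sends a request bearing its name to $\Last(t)$ and sets
$\Last(t):=\nil$.
\item[Visit.] When the request of $t$ arrives at a site $s$, it is forwarded to
$\Last(s)$ if $\Last(s)\ne\nil$. Otherwise it {\em stops}, and $t$ is queued
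behind $s$. In both cases $s$ then sets $\Last(s):=t$.
\end{description}
Communication is reliable and need not be FIFO. Events take no time, and
simultaneous events are processed in an arbitrary order. Every request
eventually stops \cite{nta}. An {\em execution} starts from an arbitrary tree,
with no message in transit, and ends when all of its $m\ge1$ requests have
stopped. Its {\em cost} $M$ is the number of request messages, which is also the
number of visits. Passing the token adds at most one message per request and is
not counted.

A request which travels alone performs a {\em path reversal}: the requester
becomes the root, and its former ancestors become its children. Ginat, Sleator
and Tarjan \cite{gst} proved that the amortized cost of this operation is at
most $\lg n$,\footnote{We write $\lg$ for the logarithm to base two, and
$H_k=\sum_{i=1}^k1/i$, with $H_0=0$.} and that binomial trees attain this bound.
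For uniformly random requests made one at a time, the average number of
messages, token included, is $H_{n-1}$; see Naimi, Trehel and Arnold \cite{nta}
and Lavault \cite{lav}. Giorgetti \cite{gio} treats unequal request
probabilities.

Concurrent executions of $\cal A$ can be serialized (see Shankar \cite{sh}), so
the amortized bound applies to them too. However, serialization discards all
information about time, and so cannot tell whether concurrency makes requests
cheaper. For the arrow protocol, simultaneous requests were studied by Herlihy,
Tirthapura and Wattenhofer \cite{htw}, who showed that the synchronous cost is
within a factor $O(\log m)$ of the optimum on the given tree; see \cite{gk} for
later work. Those analyses use the fact that the tree never changes. We know of
no counterpart for path reversal.

We therefore ask the following question. {\em How many messages does $\cal A$
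use when many sites request the token at once, and how does the answer depend on
the synchrony of the network?} It joins two parts of \cite{lav}, where messages
are counted by sequential reversals, while waiting times are computed for
overlapping requests with a constant message delay.

A {\em burst} is an execution in which $m$ sites other than $r$ issue one
request each at time $0$, and no other request is made. We determine the
worst-case cost of a burst with delays in $[1,q]$ to within a constant number of
messages per request, for all $n$, $m$ and $q$. Its maximum over $m$ is
$$n\lg\min\{q,n\}+O(n).$$
Thus, for $q\le n$, the logarithm in the cost of a large burst measures the
spread of the delays and does not grow with the network.

Section 2 classifies the visits and proves the forest property. Section 3
deduces a bound on the cost of any execution in terms of its duration.
Section 4 contains the matching bounds for bursts. Section 5 deals with random
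delays and random trees. In the Appendix, a simple recurrence gives the exact
amortized cost of sequential path reversal for every $n$.

\section{The combinatorial structure of an execution}
No assumption on delays is made in this section. A {\em moment} is the
configuration before the first event, between two consecutive events, or after
the last event.

\subsection{The tree of arrows}
At any moment, draw a {\em pointer arrow} $s\to u$ whenever $\Last(s)=u$. Draw a
{\em message arrow} $t\to s$ whenever a request issued by $t$ is in transit to
$s$. The following invariant is standard (see, {\em e.g.}, \cite{sh}).

\begin{lemma}
At every moment the arrows, taken as undirected edges, form a spanning tree of
the sites.
\end{lemma}
\begin{proof}
This holds initially. An issue changes a pointer arrow into a message arrow with
the same ends. A visit at which the request stops replaces $t\to s$ by $s\to t$.
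Any other visit replaces the path $t\to s\to u$ by the path $s\to t\to u$. Each
of these operations takes a tree to a tree.
\end{proof}

We keep this tree rooted at the {\em initial} root $r$ throughout the execution.
From now on, the words parent, child and depth refer to this rooting.

\subsection{Definitions and notations}
\begin{description}
\item[\sl (i)] $\Sub(v)$ is the set of descendants of $v$, including $v$.

\item[\sl (ii)] An arrow $c\to v$ is {\em rising} if $v$ is the parent of $c$,
and {\em falling} otherwise. A {\em site} is rising if it is the tail of a
rising {\em message} arrow.

\item[\sl (iii)] Consider a visit of the request of $t$ to $s$, and let $u$ be
the value of $\Last(s)$ just before it. If the message arrow is falling, it is
the edge from $s$ to its parent, so the pointer of $s$ cannot be rising. There
are thus three kinds of visits, which act as follows. (Ignore $u$ if it is
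$\nil$.)
\begin{center}
\begin{tabular}{l|l|l|l|l}
kind & message & old pointer & new pointer & change in the tree\\ \hline
{\em climb} & rising & rising & rising & $s$ moves under $t$, $t$ under $u$\\
{\em turn} & rising & falling or nil & falling & $u$ moves from $s$ to its
sibling $t$\\
{\em descent} & falling & falling or nil & rising & $u$ moves from $s$ to its
grandparent $t$
\end{tabular}
\end{center}
All other sites keep their parents. The forwarded message $t\to u$ is rising
after a climb, and falling after a turn or a descent.

\item[\sl (iv)] A request whose first message is rising therefore makes some
climbs, then one turn, then some descents. Its {\em pivot} is that turn. A
request whose first message is falling makes only descents, and its pivot is its
issue.

\item[\sl (v)] An event which erases a pointer arrow with head $v$ creates a
message arrow with head $v$. We regard the two arrows as a single {\em link}. By
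{\sl (iii)}, a link is either rising throughout its life or falling throughout.
There are $n-1$ initial links. Each visit {\em consumes} the link by which the
request arrives, and {\em creates} a link, namely the new pointer.

\item[\sl (vi)] A climb is {\em regular} if the link it consumes was not created
by a descent, and the link it creates is not consumed by a turn.
\end{description}

\begin{lemma}\label{lem:exc}
An execution with $m$ requests has at most $m$ turns, at most $m$ descents, and
at most $2m$ climbs which are not regular.
\end{lemma}
\begin{proof}
Each request turns at most once. Next, count the sites which have no rising
pointer. This number is initially $1$ and is always at least $1$, because of
$r$. An issue increases it by at most $1$, climbs and turns leave it unchanged,
and a descent decreases it by $1$. So there are at most $m$ descents. Finally,
each turn or descent makes at most one climb irregular.
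\end{proof}

\begin{lemma}\label{lem:mono}
An event can add sites to $\Sub(v)$ only if $v$ is rising just before it. It can
remove sites from $\Sub(v)$ only if $v$ is not rising just before it.
\end{lemma}
\begin{proof}
Issues change no subtree. By the table, the only subtree which can gain sites is
$\Sub(t)$, in a climb or a turn, and then $t$ is rising. The only subtree which
can lose sites is $\Sub(s)$, in a climb or a descent. The edge from $s$ to its
parent is then the pointer of $s$ or the message of $t$, so $s$ is not rising.
\end{proof}

\subsection{The forests of regular climbs}
Let $e$ be a climb made at $s$ by a request of $t$. This request is the
{\em guest} of $e$. The last request issued by $s$ before $e$, if there is one,
is the {\em host} of $e$. Since $s$ is not rising just before $e$, the pivot of
the host precedes $e$. The pivot of the guest follows $e$.

We say that $e$ {\em spans} the moments which lie after the pivot of its host
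and before the pivot of its guest. If $e$ has no host, it spans all moments
before the pivot of its guest. By these definitions,
\begin{equation}\label{eq:span}
\begin{array}{l}
\mbox{$s$ is not rising at any spanned moment before $e$, and}\\
\mbox{$t$ is rising at every spanned moment after $e$.}
\end{array}
\end{equation}
We represent $e$ by an edge $\{s,t\}$, with a separate edge for each climb.

\begin{theorem}\label{th:forest}
For every moment $\tau$, the regular climbs which span $\tau$ form a forest on
the sites, without parallel edges.
\end{theorem}
\begin{proof}
Write $\Sub_\tau$ for subtrees at the moment $\tau$. To each regular climb $e$
which spans $\tau$ we assign a site $c=c(e)\ne r$ such that
\begin{equation}\label{eq:assign}
\mbox{$e$ joins the parent of $c$ at $\tau$ to a site of $\Sub_\tau(c)$.}
\end{equation}
Let $e$ be made at $s$ by a request of $t$.

\medskip\noindent{\em Case 1: $e$ occurs after $\tau$.}
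The link consumed by $e$ is rising and has head $s$. By regularity, it is either
initial or created by a climb of a request of $s$. By (\ref{eq:span}), no such
climb occurs between $\tau$ and $e$. Hence the link is present at $\tau$, as a
rising arrow $c\to s$. We show that $t\in\Sub_\tau(c)$.

If this arrow is a message, then $c=t$. Otherwise it remains the pointer of $c$
until some event erases it. Until then $c$ is not rising, so $\Sub(c)$ gains
nothing, by Lemma~\ref{lem:mono}. The erasing event is either an issue, in which
case $c=t$, or a climb of the request of $t$ at $c$, just before which $t$ is a
child of $c$. In both cases $t\in\Sub_\tau(c)$.

\medskip\noindent{\em Case 2: $e$ occurs before $\tau$.}
The link created by $e$ is rising and has head $t$. By (\ref{eq:span}), $t$ is
rising from $e$ to $\tau$, so it has no rising pointer during that period. A
visit which consumed the link before $\tau$ would thus be a turn, contrary to
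regularity. Hence the link is present at $\tau$, as a rising arrow $c\to t$. We
show that $s\in\Sub_\tau(c)$.

This is clear if $c=s$. Otherwise the pointer $s\to t$ was erased by a climb of
a request of $c$, just after which $s$ was a child of $c$. From then until
$\tau$ the site $c$ is rising, so $\Sub(c)$ loses nothing, by
Lemma~\ref{lem:mono}.

\medskip
This proves (\ref{eq:assign}). The map $e\mapsto c(e)$ is injective. Indeed, $c$
determines the link which joins it to its parent at $\tau$. If this parent is
not rising at $\tau$, we are in Case~1, and $e$ is the visit which consumes the
link. If it is rising, we are in Case~2, and $e$ is the visit which created the
link.

Suppose now that some of these climbs form a cycle, possibly of length two.
Choose a climb $e$ on the cycle for which $c=c(e)$ has the least depth at
$\tau$. By (\ref{eq:assign}), exactly one end of $e$ lies in $\Sub_\tau(c)$. Let
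$e'$ be another climb on the cycle, and put $c'=c(e')\ne c$. If $c'$ is a
descendant of $c$, both ends of $e'$ lie in $\Sub_\tau(c)$. If it is not, then
neither end does, since $c'$ cannot be an ancestor of $c$. So the cycle has
exactly one edge between $\Sub_\tau(c)$ and its complement, which is impossible.
\end{proof}

\section{Message complexity and duration of an execution}
Call a climb {\em inner} if it is regular and has a host, and let $I$ be the
number of inner climbs. The regular climbs without a host all span the initial
moment, so by Theorem~\ref{th:forest} there are at most $n-1$ of them. With
Lemma~\ref{lem:exc}, this gives
\begin{equation}\label{eq:basic}
M\le n+4m+I.
\end{equation}

It remains to bound $I$. List the requests in the order of their pivots, and
call a set of consecutive requests a {\em segment}. The host of an inner climb
precedes its guest in this list. We count by repeated splitting, as in the
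analysis of merge sorting \cite{kn}. Seidel and Sharir \cite{ss} used a top-down
count of this general kind for path compression.

\begin{lemma}\label{lem:code}
Give each request of a segment a binary word from a prefix-free set, so that the
words are lexicographically nondecreasing along the segment. Consider the inner
climbs whose host and guest lie in the segment and have different words. Their
number is at most the sum, over the requests, of the lengths of their words.

In particular, if a segment of $k$ requests is cut into at most $p$ smaller
segments, at most $k\lceil\lg p\rceil$ inner climbs join two different ones.
\end{lemma}
\begin{proof}
For a word $w$, let $R_w$ be the set of requests whose words begin with $w$.
Each climb under consideration has its host in $R_{w0}$ and its guest in
$R_{w1}$, for exactly one $w$. For a given $w$, all these climbs span the moment
just after the last pivot of $R_{w0}$. By Theorem~\ref{th:forest}, they form a
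forest on the sites which issued the requests of $R_{w0}\cup R_{w1}$. So there
are at most $|R_{w0}|+|R_{w1}|$ of them. In the sum over $w$, each request is
counted once for each letter of its word. For the last assertion, use words of
length $\lceil\lg p\rceil$.
\end{proof}

Let $\theta$ denote the time of the pivot of a request. A climb sends a message
which must arrive no later than the turn of its guest. Hence every inner climb
satisfies
\begin{equation}\label{eq:gap}
\theta(\mbox{guest})-\theta(\mbox{host})\;\ge\;
\mbox{the delay of the message sent by the climb}.
\end{equation}

\begin{theorem}\label{th:dur}
Every execution with $m$ requests on $n$ sites satisfies
$$M\le n+m\lg\min\{m,n\}+6m.$$
If all delays are at least $1$ and all events occur in the time interval
$[0,D]$, then also
$$M\le n+m\lg D+5m.$$
\end{theorem}
\begin{proof}
Cutting the list into single requests gives $I\le m\lceil\lg m\rceil$, by
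Lemma~\ref{lem:code}. Alternatively, cut it into $\lceil m/n\rceil$ segments of
at most $n$ requests. At most $m\lceil\lg n\rceil$ inner climbs stay within a
segment. There are fewer than $m/n$ cuts, and by Theorem~\ref{th:forest} each is
crossed by fewer than $n$ inner climbs. So $I\le m\lceil\lg n\rceil+m$, and
(\ref{eq:basic}) yields the first bound.

For the second bound, note that no pivot precedes the first visit, so
$1\le\theta\le D$. Cut the list according to the value of
$\lfloor\theta\rfloor$. By (\ref{eq:gap}), every inner climb joins two different
segments, whence $I\le m\lceil\lg D\rceil$.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item The first bound recovers the amortized bound of \cite{gst} up to a
constant per request. The second says that an expensive execution is necessarily
slow: $D\ge2^{(M-n)/m-5}$.

\item For a burst with arbitrary delays, $D$ may be taken to be the largest
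number of request messages in a causal chain, in the sense of Lamport
\cite{lam}. Indeed, give each event, as its new time, the largest number of
messages in a chain leading to it, and break ties by the original order. Every
site sees the same events in the same order, and every delay is now at least
$1$.

\item Let $N$ be the number of sites on the paths from the requesters to $r$ in
the initial tree. These sites only ever point to one another, and no other site
is visited. So {\em $n$ may be replaced by $N$} in (\ref{eq:basic}) and in the
upper bounds derived from it. On the other hand, each of their $N-1$ initial
pointers becomes a message, by induction along the paths. Hence $M\ge N-1$.
\end{enumerate}

\section{Worst-case message complexity of a burst}
For $1\le m<n$ and real $q\ge1$, let $M(n,m,q)$ be the largest cost of a burst
of $m$ requests on $n$ sites with all delays in $[1,q]$. The maximum is taken
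over the initial tree, the requesters, the delays and the order of simultaneous
events.

\begin{theorem}\label{th:burst}
For all $1\le m<n$ and $q\ge1$,
$$-8m\;\le\;M(n,m,q)-n-m\lg\min\{m,\;qn/m\}\;\le\;14m.$$
\end{theorem}

\subsection{Proof of the upper bound}
Put $x=n/m>1$. In view of Theorem~\ref{th:dur}, it suffices to prove that
$M\le n+m\lg(qx)+14m$. A burst may last much longer than $qx$, but we shall see
that late pivots are too few to matter.

In a burst, every first message is rising, so every pivot is a turn. Define the
{\em period} of a request as the integer $b\ge0$ for which
$bq<\theta\le(b+1)q$. Each period can be cut into $\lceil q\rceil$ half-open
time intervals of length at most $1$. By (\ref{eq:gap}) and
Lemma~\ref{lem:code}, at most $m\lceil\lg q\rceil$ inner climbs have their host
and guest in the same period. Let $Y$ be the number of the other inner climbs,
and let $B$ be the sum of the periods of all requests. We bound each of these
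two quantities in terms of the other.

The first $b$ visits of a request of period $b$ occur by time $bq$, so they are
climbs. If one of them is inner, its host has its pivot by time $bq$, and thus
has a smaller period. At most $2m+n$ climbs are not inner. Therefore
\begin{equation}\label{eq:B}
B\le 2m+n+Y.
\end{equation}

Next, let $h=\lceil\lg x\rceil+1$. Encode a period $b$ by
$\lfloor b/2^h\rfloor$ ones, a zero, and the $h$ binary digits of
$b\bmod 2^h$. This is a Golomb code \cite{go}; it is prefix-free and preserves
order. Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:Y}
Y\le \frac{B}{2^h}+(h+1)m\le\frac{B}{2x}+(\lg x+3)m.
\end{equation}
Since $(2m+n)/(2x)\le 3m/2$, Eqs.~(\ref{eq:B}) and (\ref{eq:Y}) yield
$(1-\frac1{2x})Y\le(\lg x+\frac92)m$. Now $(1-\frac1{2x})^{-1}\le1+\frac1x$ and
$\lg x+\frac92\le\frac92x$ for $x\ge1$, so
$$Y\le(\lg x+9)m.$$
Thus $I\le m\lg(qx)+10m$, and (\ref{eq:basic}) completes the proof. \qed

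\subsection{Proof of the lower bound}
We run many small copies of the binomial example of \cite{gst} side by side. Put
$$p=\lfloor q\rfloor,\qquad d=\Big\lfloor\frac{n-1}{m}\Big\rfloor,\qquad
k=\min\{m,\lceil pd/2\rceil\}.$$
As $p\ge q/2$ and $2d\ge d+1\ge n/m$, we have $k\ge\frac18\min\{m,qn/m\}$.
Divide the $m$ requesters into $\lceil m/k\rceil$ nonempty blocks of at most $k$
sites, and number the sites of each block $0,1,2,\ldots$ The initial tree is as
follows.
\begin{itemize}
\item Within a block, put $a_t=2t-\lfloor\lg t\rfloor$ for $t\ge1$, so that
$a_t\le2(k-1)<pd$. Join $t$ to $t-2^{\lfloor\lg t\rfloor}$ by a directed path
with $\lceil a_t/p\rceil\le d$ edges. Its interior sites are new and make no
request.
\item Site $0$ of each block but the first points to the last site of the
preceding block.
\item So far at most $md\le n-1$ sites have been used. Join site $0$ of the
first block to $r$ by a path through all the remaining sites.
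\end{itemize}
On the path leaving a site $t\ge1$, choose integer delays in $[1,p]$ with sum
$a_t$. All other delays are $1$.

We claim that the request of $t\ge1$, after following its path, visits the site
$t-2^j$ of its block at time $2t-j$, for $j=\lfloor\lg t\rfloor,\ldots,1,0$, and
then stops. Under this schedule, a site $s$ is visited by those of the requests
$s+2^j$ $(j\ge0)$ which exist in its block. These visits occur at the times
$2s+2^{j+1}-j$, which increase strictly with $j$. So the request $s+1$ finds a
nil pointer at $s$ and stops. For $j\ge1$, the request $t=s+2^j$ is forwarded to
the previous visitor, $s+2^{j-1}=t-2^{j-1}$. No member of a block visits its
last site, so the request of site $0$ of the next block stops there. The
schedule thus obeys the rules of $\cal A$, which proves the claim.

Each of the $n-1$ initial edges carries one message. In addition, a block of
size $k_i$ uses
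$$\sum_{t=1}^{k_i-1}\lfloor\lg t\rfloor\;\ge\;\lg(k_i!)-k_i\;\ge\;
k_i\lg k_i-3k_i$$
messages, since $\lfloor\lg t\rfloor\ge\lg(t+1)-1$. There are at most $2m/k$
blocks, so $\sum_ik_i\lg k_i\ge m\lg(k/2)$ by convexity. Altogether,
$$M\ge n-1+m\lg k-4m\ge n+m\lg\min\{m,qn/m\}-8m.$$
This completes the proof of Theorem~\ref{th:burst}. \qed

\begin{corollary}
If all messages have the same delay, every burst on $n$ sites uses fewer than
$15n$ request messages. With delays in $[1,q]$, the largest cost of a burst on
$n$ sites is $n\lg\min\{q,n\}+O(n)$, uniformly in $q$.
\end{corollary}
\begin{proof}
The function $m(\lg(n/m)+14)$ increases with $m$ on $(0,n]$. So
Theorem~\ref{th:burst} gives $M<15n+n\lg\min\{q,n\}$. For the lower bound, take
$m=n-1$.
\end{proof}

\section{Expected message complexity with random delays}
Random delays need not have a bounded ratio. Nevertheless, under a mild
condition, a burst costs on average little more than the unavoidable $N-1$
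messages of Remark~3, plus a constant per request. Ties are broken here by a
fixed rule.

\begin{theorem}\label{th:rand}
Let the delays be independent copies of a positive random variable $X$ with
$\E\lg(1+X)<\infty$. For every $\varepsilon>0$ there is a constant $C$,
depending only on $\varepsilon$ and the law of $X$, such that a burst with any
given initial tree and any given set of $m$ requesters satisfies
$$N-1\le\E(M)\le(1+\varepsilon)N+Cm.$$
In particular, $\E(M)=O(n)$.
\end{theorem}
\begin{proof}
Let $0<\eta<1/5$. Choose $\delta>0$ with $\Pr\{X<\delta\}\le\eta$. Then choose
$Q>0$ so large that $g(y)=\lg(1+y/\delta)\,{\bf 1}_{\{y>Q\}}$ satisfies
$\E\,g(X)\le\eta$. Let $X_1,X_2,\ldots$ be the delays, in the order in which the
messages are sent.

Give each request the label $j=\lceil\theta/\delta\rceil\ge1$. By
(\ref{eq:gap}), an inner climb whose host and guest have the same label sends a
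message with delay less than $\delta$. For the other inner climbs we use
Lemma~\ref{lem:code} with an Elias code \cite{el}. The label $j$ is encoded by
$\lfloor\lg j\rfloor$ ones, a zero, and the binary digits of $j$ after the
leading one. This code is prefix-free and preserves order, and the word of a
request has length at most $1+2\lg(1+\theta/\delta)$.

Suppose that the request uses $c$ messages. Its pivot time $\theta$ is at most
the sum of their delays, and $\lg(1+y)$ is subadditive. With the sum taken over
these messages,
$$\lg(1+\theta/\delta)\le\lg(1+Qc/\delta)+\sum g(X_i)
\le C'+\eta c+\sum g(X_i),$$
where $C'$ depends only on $Q/\delta$ and $\eta$. Summing over the requests, and
using (\ref{eq:basic}) with $N$ in place of $n$, we get
$$M\le N+(2C'+5)m+2\eta M+
\sum_{i=1}^{M}\Big({\bf 1}_{\{X_i<\delta\}}+2g(X_i)\Big).$$
By Theorem~\ref{th:dur}, $M$ is bounded. The event $\{M\ge i\}$ is determined by
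$X_1,\ldots,X_{i-1}$, so the last sum has expectation at most $3\eta\,\E(M)$.
Hence $(1-5\eta)\E(M)\le N+(2C'+5)m$, and it remains to take $\eta$ small
enough.
\end{proof}

We finally let the tree be random too. In a {\em random recursive tree} on
$\{1,\ldots,n\}$, each site $i\ge2$ independently points to a uniform site of
$\{1,\ldots,i-1\}$. Under the natural correspondence between ordered trees and
binary trees, this is the uniform binary tournament of size $n-1$ used in
\cite{lav}.

\begin{corollary}
Let the initial tree be a random recursive tree, let the requesters be a uniform
$m$-subset of $\{2,\ldots,n\}$, and let the delays have a fixed law as in
Theorem~\ref{th:rand}, all independently. Then
$$\E(N)=\frac{nm}{n-m}\,(H_{n-1}-H_{m-1}).$$
When $n/m\to\infty$, the expected cost per request of the burst is therefore
$(1+o(1))\ln(n/m)$.
\end{corollary}
\begin{proof}
It is well known that the expected number $a_{n,k}$ of subtrees of size $k$ is
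$n/(k(k+1))$ for $1\le k<n$. This follows by induction from $a_{n,n}=1$ and
$$a_{n+1,k}=\Big(1-\frac kn\Big)a_{n,k}+\frac{k-1}{n}\,a_{n,k-1}
+{\bf 1}_{\{k=1\}}.$$
Such a subtree contains a requester with probability $\Pr\{Z\le k\}$, where $Z$
is the least element of a uniform $m$-subset of $\{1,\ldots,n-1\}$. Hence
$$\E(N)=1+\sum_{k=1}^{n-1}\frac{n\Pr\{Z\le k\}}{k(k+1)}=n\,\E(1/Z)
=\frac{n}{\binom{n-1}{m}}\sum_{z=1}^{n-m}\frac1z\binom{n-1-z}{m-1}.$$
By a classical harmonic number identity, the last sum equals
$\binom{n-1}{m-1}(H_{n-1}-H_{m-1})$, which gives the formula. When
$n/m\to\infty$, we have $\E(N)/m\sim\ln(n/m)\to\infty$, so
Theorem~\ref{th:rand} gives $\E(M)\sim\E(N)$.
\end{proof}

\section{Conclusion and open problems}
Algorithm $\cal A$ uses no clock and makes no attempt to combine requests. Even
so, it handles a burst with a linear number of messages whenever the ratio of
the delays is bounded. As this ratio grows from $1$ to $n$, the worst-case cost
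per site follows its logarithm to within an additive constant.

Three questions remain open. First, what is the best constant in the synchronous
bound? A burst on a star can use $2n-3$ messages, so it lies between $2$ and
$15$. Second, is the moment condition of Theorem~\ref{th:rand} needed for a
linear expected cost? Third, what does a burst cost when each site can process
only one message per time unit, so that the delays depend on the execution
itself?

\section*{Appendix}
When requests do not overlap, the splitting argument of Section 3 can be carried
out with no loss. It gives the exact amortized cost for every $n$, and agrees
with \cite{gst} when $n$ is a power of two.

\begin{proposition}
Let $n=2^k+a$, with $k\ge1$ and $0\le a<2^k$. Any $2^k$ consecutive sequential
path reversals in an $n$-node tree cost at most $k2^k+a$. There is an infinite
sequence of reversals in which every $2^k$ consecutive ones have exactly this
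cost. The worst-case amortized cost of path reversal is thus
$$k+\frac{a}{2^k}=\sum_{j=1}^{n-1}2^{-\lfloor\lg j\rfloor}.$$
\end{proposition}
\begin{proof}
Let $F(m)$ be the largest number of links which are both created and consumed
during $m$ consecutive reversals. Then $F(1)=0$. Split $2m$ reversals into two
halves. Let $U$ be the set of requesters of the first half, and let $T$ be the
tree of pointers between the two halves.

Every link created in the first half has its head in $U$. In $T$, one site of
$U$ has a nil pointer and the others point into $U$. So $T$ has at most $m-1$
links within $U$, and a directed path of $T$ enters $U$ at most once. A request
of the second half first follows a path of $T$. Once it has used a newer link,
it is at a requester of the second half, and it uses only newer links from then
on. Hence at most $(m-1)+m$ links are created in the first half and consumed in
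the second, and
$$F(2m)\le2F(m)+2m-1.$$
This gives $F(2^k)\le(k-1)2^k+1$. Adding the $n-1$ links present at the start,
we obtain the bound $k2^k+a$.

For the lower bound, first take $2^k$ sites, named by the integers modulo $2^k$.
Before step $t$, let $t-1$ have a nil pointer, and let $s$ point to
$s+2^{\lfloor\lg(t-1-s)\rfloor}$ for $t-2^k\le s\le t-2$. This is a binomial
tree, as in \cite{gst}. The site $t\equiv t-2^k$ is a leaf. Its request visits
the $k$ sites $t-2^j$, $0\le j<k$, and produces the tree prescribed for step
$t+1$.

Now attach a spare leaf to each of $a$ distinct sites. Whenever such a site is
due to make a request, let its spare make the request instead, at cost $k+1$.
The spare then takes over the name of that site, which becomes its spare leaf.
Any $2^k$ consecutive steps thus cost $k2^k+a$.
\end{proof}

\end{document}
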